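# Relaxed proximal point algorithms with a semi-definite metric: a short proof of convergence and of the $O(1/t)$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, He and Yuan treated a family of splitting methods as one relaxed proximal point algorithm for a finite-dimensional monotone mixed variational inequality. The metric $H$ is symmetric positive semi-definite, and the relaxation factor $\gamma$ lies in $(0,2)$. We derive their convergence theorem and their ergodic $O(1/t)$ rate from one identity, the expansion of the square of a sum of residuals. The rate holds whenever the iterates exist, and it comes out with the sharp constant of Gu and Yang. If, in addition, the problem has a solution, the iterates converge in the $H$-seminorm. The limit represents a solution exactly when the proximal subproblem is solvable at that limit, and so in particular when the algorithm is well defined from every starting point. An example shows that this solvability condition, which is tacit in the original theorem, cannot be dropped.

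**Keywords.** Proximal point algorithm, mixed variational inequality, semi-definite metric, relaxation, $O(1/t)$ convergence rate.

## 1 Introduction

The data of our problem are a nonempty closed convex set $\Omega\subseteq\Re^l$, a monotone mapping $F:\Re^l\to\Re^l$, and a real-valued convex function $\theta$ of a fixed sub-vector $u$ of $w\in\Re^l$. The mixed variational inequality (MVI) asks for $w^*\in\Omega$ with

$$\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge 0,\quad\forall\,w\in\Omega. \tag{1.1}$$

We write $\Omega^*$ for its solution set.

The proximal point algorithm (PPA) goes back to Martinet [14] and Rockafellar [16]; for its relaxed form, see [8, 9]. Gu, He and Yuan [10] showed that many methods of augmented Lagrangian, alternating direction and primal-dual type are relaxed PPAs for (1.1). These methods regularize only a sub-vector $v$ of $w$, in a metric $H$ that may be singular. The main result of [10] has two parts: $H^{1/2}v^k$ converges to the image of a solution (Theorem 10.5), and the averaged iterates have accuracy $O(1/t)$ (Theorem 11.4). The closest existing proofs are the following.

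1). In [10], convergence is approached through a contraction inequality, and the rate through three further lemmas. The convergence proof ends with a vector $w^\infty$ that is supposed to be induced by the limit of $H^{1/2}v^k$. The existence of this vector is not proved.

2). The shortest complete convergence proofs known to us remove the degeneracy first. They construct a reduced operator, prove by Minty's theorem that it is maximal monotone, identify its resolvent and its zeros, and then invoke the convergence theorem for the ordinary PPA. See Bredies, Chenchene, Lorenz and Naldi [3, Theorems 2.13 and 2.14] and Li, Rockafellar and Sun [12]; related analyses are in [6, 17]. The convergence theorems in [3, 12] assume that the subproblem is solvable from every point. Minty's theorem can be bypassed by showing that the reduced step is a well-defined firmly nonexpansive map. One then still needs the Krasnosel'skiĭ–Mann theorem, and a separate estimate for the rate.

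3). For the rate alone, Lu and Yang [13] gave a four-line proof for saddle-point problems without relaxation; see also [4]. With relaxation, Gu and Yang [11] found the sharp constant for $\theta=0$ and positive definite $H$, and noted that their ideas extend to the MVI. Their proof follows a telescoping sum with the Cauchy–Schwarz inequality, two triangle inequalities and a case distinction.

Our proof works with the residuals of the PPA steps. Each iterate is the starting point minus a linear combination of residuals, so the sum of the proximal terms can be evaluated by expanding one square. The sharp rate follows in one display. Convergence needs a single passage to the limit in an inequality, whose result shows both that a cluster point is the limit and that it yields a solution. There is no reduced operator, and we need no single-valuedness, nonexpansiveness or continuity of the PPA step. The only outside facts used are the Cauchy–Schwarz and Jensen inequalities and the Bolzano–Weierstrass theorem. The simplification concerns the theorem as a whole; we do not claim to shorten the special case in [13].

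Sections 2 and 3 give the notation, the algorithm and the identity. Convergence is proved in Section 4 and the rate in Section 5. Section 6 discusses solvability for the concrete algorithms of [10], and Section 7 concludes.

## 2 Preliminaries

Let $v\in\Re^d$ be a fixed sub-vector of $w$. Let $Q\in\Re^{l\times d}$, and let $H\in\Re^{d\times d}$ be symmetric and positive semi-definite, with

$$w^TQy=v^THy,\quad\forall\,w\in\Omega,\ y\in\Re^d. \tag{2.1}$$

This is requirement (3.4) of [10], in the bilinear form in which the proofs there use it. Every pair $Q,H$ proposed there satisfies it. Put

$$z=H^{1/2}v,\qquad \|v\|_H=\|z\|,\qquad \mathcal Z^*=\{H^{1/2}v^*\mid w^*\in\Omega^*\}.$$

Accents and indices pass from $w$ to $u$, $v$ and $z$; for example, $\hat z=H^{1/2}\hat v$.

As in the theory of equilibrium problems [2], we abbreviate

$$g(w',w)=\theta(u')-\theta(u)+(w'-w)^TF(w).$$

Then (1.1) says that $g(\cdot,w^*)\ge0$ on $\Omega$. The function $g$ is convex in its first argument, and the monotonicity of $F$ gives

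$$g(w',w)+g(w,w')=-(w-w')^T\big(F(w)-F(w')\big)\le0. \tag{2.2}$$

## 3 The algorithmic framework

**The relaxed PPA of [10].** Fix $\gamma\in(0,2)$ and $v^0\in\Re^d$. For $k=0,1,\dots$, perform two steps.

1. **PPA step**: choose any $\tilde w^k\in\Omega$ such that
$$\theta(u)-\theta(\tilde u^k)+(w-\tilde w^k)^T\{F(\tilde w^k)+Q(\tilde v^k-v^k)\}\ge0,\quad\forall\,w\in\Omega. \tag{3.1}$$

2. **Relaxation step**: set
$$v^{k+1}=v^k-\gamma(v^k-\tilde v^k). \tag{3.2}$$

For $p$ in the range of $H^{1/2}$, we call $\hat w\in\Omega$ an *output at $p$* if

$$g(w,\hat w)\ge(z-\hat z)^T(p-\hat z),\quad\forall\,w\in\Omega. \tag{3.3}$$

By (2.1), the PPA step says exactly that $\tilde w^k$ is an output at $z^k$. Also, $\hat w$ solves (1.1) if and only if it is an output at $\hat z$. The scheme is *well defined* if (3.1) is solvable for every $v^k\in\Re^d$, that is, if every such $p$ has an output.

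Let $r^k=z^k-\tilde z^k$ be the *residual*, so that $z^{k+1}=z^k-\gamma r^k$. By (2.2) and (3.3),

$$g(\tilde w^k,w)\le-g(w,\tilde w^k)\le(\tilde z^k-z)^Tr^k,\quad\forall\,w\in\Omega. \tag{3.4}$$

The right-hand sides can be summed exactly.

**Lemma 3.1.** *Let $0\le m\le n$ and $s=r^m+\dots+r^n$. For every $y\in\Re^d$,*

$$\sum_{k=m}^n(\tilde z^k-y)^Tr^k=(z^m-y)^Ts-\frac\gamma2\|s\|^2-\Big(1-\frac\gamma2\Big)\sum_{k=m}^n\|r^k\|^2. \tag{3.5}$$

*Proof.* Substitute $\tilde z^k=z^m-r^k-\gamma\sum_{j=m}^{k-1}r^j$ on the left, and use

$$2\sum_{m\le j<k\le n}(r^j)^Tr^k=\|s\|^2-\sum_{k=m}^n\|r^k\|^2. \qquad\square$$

## 4 The global convergence

**Theorem 4.1.** *Suppose that $\Omega^*\neq\emptyset$, and let $\{v^k\}$ and $\{\tilde w^k\}$ be any infinite sequences satisfying (3.1)–(3.2).*

*(i) The sequences $\{z^k\}$ and $\{\tilde z^k\}$ converge to a common limit $z^\infty$.*

*(ii) Every output $\hat w$ at $z^\infty$ solves (1.1) and satisfies $\hat z=z^\infty$.*

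*Consequently, $z^\infty\in\mathcal Z^*$ if and only if there is an output at $z^\infty$. In particular, $z^\infty\in\mathcal Z^*$ whenever the scheme is well defined.*

*Proof.* Suppose that a point $y$ satisfies

$$(\tilde z^k-y)^Tr^k\ge0,\quad\forall\,k. \tag{4.1}$$

Then (3.5) gives $\gamma\|s\|^2+(2-\gamma)\sum_{k=m}^n\|r^k\|^2\le2\|z^m-y\|\,\|s\|$. Hence, for all $m\le n$,

$$\|z^{n+1}-z^m\|=\gamma\|s\|\le2\|z^m-y\|\quad\text{and}\quad(2-\gamma)\sum_{k=m}^n\|r^k\|^2\le\frac4\gamma\|z^m-y\|^2. \tag{4.2}$$

By (1.1) and (3.4), every $y\in\mathcal Z^*$ satisfies (4.1). Taking $m=0$ in (4.2), we see that $\{z^k\}$ is bounded and $r^k\to0$. So $z^j$ and $\tilde z^j$ tend to a common point $z^\infty$ along some infinite index set $J$.

Let $\hat w$ be an output at any $p$. By (3.3) and (3.4),

$$(\tilde z^j-\hat z)^T(p-\hat z)\le g(\tilde w^j,\hat w)\le(\tilde z^j-\hat z)^Tr^j.$$

Letting $j\to\infty$ in $J$ in the two outer terms, we get

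$$(z^\infty-\hat z)^T(p-\hat z)\le0. \tag{4.3}$$

With $p=z^k$ and $\hat w=\tilde w^k$, this is (4.1) for $y=z^\infty$. Thus (4.2) yields $\|z^{n+1}-z^\infty\|\le3\|z^m-z^\infty\|$ for all $n\ge m$. The right-hand side is arbitrarily small for large $m\in J$. Together with $r^k\to0$, this proves (i).

With $p=z^\infty$, (4.3) reads $\|z^\infty-\hat z\|^2\le0$. So $\hat w$ is an output at $\hat z$, that is, a solution. This proves (ii).

For the last assertions, note that a solution $w^*$ with $z^*=z^\infty$ is itself an output at $z^\infty$, and that $z^\infty$ lies in the range of $H^{1/2}$, which is closed. $\square$

For a well-defined scheme, this is Theorem 10.5 of [10]. The vector $w^\infty$ of that theorem is obtained by one PPA step at the limit.

**Remark 4.2.** The passage to (4.3) is the monotonicity device associated with Minty [15]. It suits the degenerate case because the outer terms involve only $z$, so no bound on $\{\tilde w^k\}$ is needed. The idea of testing the iterates against one another is also known in the PPA literature; see, e.g., [7].

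**Remark 4.3.** The identity (3.5) is algebraically equivalent to the sum of the classical one-step identities, since

$$(z^m-y)^Ts-\frac\gamma2\|s\|^2=\frac1{2\gamma}\big(\|z^m-y\|^2-\|z^{n+1}-y\|^2\big).$$

In particular, the case $m=n$, $y\in\mathcal Z^*$ gives the contraction inequality in [10, Theorem 10.4]. The advantage of keeping $s$ is that one quadratic in $s$ yields both (4.2) and the sharp rate below.

## 5 The $O(1/t)$ convergence rate

The next theorem needs neither a solution of (1.1) nor the solvability of any subproblem beyond the first $t+1$.

**Theorem 5.1.** *Let $t\ge0$, let $\tilde w^0,\dots,\tilde w^t$ be generated by (3.1)–(3.2), and put $\tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$. Then $\tilde w_t\in\Omega$ and, for all $w\in\Omega$,*

$$\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^TF(w)\le\frac{\|v-v^0\|_H^2}{2(\gamma t+2)}\le\frac{\|v-v^0\|_H^2}{2\gamma(t+1)}. \tag{5.1}$$

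*Proof.* Since $\Omega$ is convex, $\tilde w_t\in\Omega$. Let $\bar r$ be the mean of $r^0,\dots,r^t$, so that $\sum_{k=0}^t\|r^k\|^2\ge(t+1)\|\bar r\|^2$. Then

$$g(\tilde w_t,w)\le\frac1{t+1}\sum_{k=0}^t(\tilde z^k-z)^Tr^k\le(z^0-z)^T\bar r-\frac{\gamma t+2}{2}\|\bar r\|^2\le\frac{\|z^0-z\|^2}{2(\gamma t+2)}.$$

The first step is Jensen's inequality together with (3.4). The second is (3.5) with $s=(t+1)\bar r$. The third maximizes the quadratic over $\bar r$. Finally, $\gamma t+2\ge\gamma(t+1)$. $\square$

The weaker bound in (5.1) is Theorem 11.4 of [10]. The stronger constant is due to Gu and Yang [11], as is the idea of applying the Cauchy–Schwarz inequality to the squared residuals instead of discarding them.

**Remark 5.2.** A variant of the example in [11] attains the stronger bound. Take $\Omega=[0,\infty)$, $\theta=0$, $F\equiv1$, $Q=H=1$ and $v^0=\gamma t+2$. Then $\tilde w^k=v^0-\gamma k-1$ for $k\le t$. Hence $\tilde w_t=(\gamma t+2)/2$, and equality holds at $w=0$.

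## 6 Applications and the solvability condition

For the concrete methods of [10], well-definedness can be read off from the subproblems. We take all constraint sets to be nonempty, closed and convex.

1. In Algorithms 4.2, 4.3, 7.1–7.4, 9.1 and 9.2, each subproblem minimizes a finite convex function plus a positive multiple of $\|x-a\|^2$. A minimizer always exists. Thus $\Omega^*\ne\emptyset$ suffices for $z^\infty\in\mathcal Z^*$, even when $H$ is singular.

2. The other algorithms contain subproblems of the form $\min\{\theta_i(x_i)+\frac\beta2\|A_ix_i-a\|^2\mid x_i\in\mathcal X_i\}$. They are well defined if these minima are attained for every $a$ and $\beta>0$, which [10] takes for granted.

3. In general, $z^\infty\in\mathcal Z^*$ also holds in Theorem 4.1 if $F$ is continuous and $\{\tilde w^k\}$ has a cluster point $\bar w$. Indeed, passing to the limit in $g(w,\tilde w^k)\ge(z-\tilde z^k)^Tr^k$ gives $\bar w\in\Omega^*$, and $\bar z=z^\infty$.

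If Theorem 10.5 of [10] is read as assuming only that $\Omega^*\ne\emptyset$ and that the iterates exist, then it is false.

**Example 6.1.** Let $w=(a,b,c)$, $v=(a,b)$, $H=I_2$ and $Q=(I_2,0)^T$. Take $F=0$, $\theta=b^2/2$ and the closed convex cone

$$\Omega=\{(a,b,c)\mid b\ge0,\ c\ge0,\ a^2\le bc\}.$$

The solutions are the minimizers of $\theta$ on $\Omega$, namely $(0,0,c)$ with $c\ge0$. So $\mathcal Z^*=\{(0,0)\}$.

If $v^k=(1,b_k)$ with $b_k>0$, then $\tilde w^k=(1,b_k/2,2/b_k)\in\Omega$ satisfies (3.1), because the left-hand side of (3.1) equals $\frac12(b-b_k/2)^2$. Starting from $v^0=(1,1)$, we obtain for every $\gamma\in(0,2)$

$$z^k=v^k=\big(1,(1-\gamma/2)^k\big)\longrightarrow(1,0)\notin\mathcal Z^*.$$

Examples with unsolvable subproblems appear in [3, Remark 2.2] and [5]. Alcantara [1] gives an example of convergence to a point outside the projected solution set, in a framework that does not assume monotonicity.

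## 7 Conclusions

Both main results on the relaxed PPA with a semi-definite metric follow from the inequality (3.4) and the identity (3.5). Averaging gives the ergodic rate with its sharp constant. When a solution exists, testing against it gives a cluster point, and the inequality (4.3) shows that this point is the limit. The same inequality shows that any PPA step at the limit returns a solution. The existence of that step is necessary as well as sufficient for the limit to lie in $\mathcal Z^*$.
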